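\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{{\rm T}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\ul}{\underline}
\newcommand{\wh}{\widehat}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
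\DeclareMathOperator{\Vc}{Vec}

\begin{document}

\title{\bf Segmenting Matrix-valued Time Series into Groups\\ with Few Canonical Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Segmentation methods transform the columns and rows of a $p\times q$ time series so that it falls into uncorrelated groups. Such a transformation need not exist, and one common factor can destroy it. We allow each group of columns to have $r$ nonzero canonical correlations with the other groups, of any size. The finest segmentation of this kind is unique when $3r<\Delta$, where $\Delta$ is a rank that measures how much the groups differ. The constant $3$ cannot be improved. For fixed dimensions, root-$n$ estimation is possible in this whole range. For diverging dimensions we consider mixing Gaussian series with a well-conditioned transformation, well-separated groups of bounded size and $n\ge Cpq$ observations. There $r$ may be a small constant multiple of $p$, and the remaining canonical correlations need only be below a small number $\delta$. A polynomial-time method then finds all groups with error of order $(r+\sqrt q)/\sqrt{np}+\delta$, without sparsity or an eigenvalue gap. For $p\ge C\log q$ this rate is minimax, apart from a factor $\log(2r)$ in the term containing $r$. The results apply to each mode of a tensor-valued series.
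\end{abstract}

\section{Introduction}
Economic indicators recorded for several countries, and returns of portfolios sorted on two characteristics, are examples of matrix-valued time series. An unrestricted autoregression for a $p\times q$ series has of order $p^2q^2$ coefficients, so some reduction is needed before a model is fitted. Two kinds of reduction are common. Factor models, such as that of Wang, Liu and Chen (2019), attribute the dependence to a few strong sources. Segmentation looks for a linear transformation after which the series splits into small uncorrelated groups.

For vector series, segmentation was developed by Chang, Guo and Yao (2018), in the tradition of the canonical analyses of Box and Tiao (1977) and Tiao and Tsay (1989). Gao (2020) extended it to matrices and tensors by transforming one mode at a time. Han, Chen, Zhang and Yao (2024) studied a bilinear version and derived uniform rates. The consistency theorems in these papers assume that an exact segmentation exists and that the groups are separated by eigenvalue gaps. The authors note that the exact model may fail, and suggest that the fitted transformation is still useful for forecasting. This leaves a basic question. If the groups are correlated, is there still a well-defined transformation, and how well can it be estimated?

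Perturbation theory for joint block diagonalization gives a partial answer (Maehara and Murota, 2011; Cai and Liu, 2017; Cai and Li, 2021). It treats the cross-group covariances as small errors, which then remain in the error bound. A market factor, or a strong link between two series in different groups, is not a small error.

In this paper we show that the matrix structure permits such strong dependence. Write
\begin{equation}\label{model}
Y_t=X_tA^\T ,
\end{equation}
where $A$ is an invertible $q\times q$ matrix and the columns of $X_t$ are divided into groups. We speak of an \emph{$r$-segmentation} if each group, together with $k_0$ of its lags, has at most $r$ nonzero canonical correlations with all the other groups and their lags. The case $r=0$ is exact segmentation up to lag $k_0$. Positive $r$ covers common factors of any strength. It covers much more, because each group has its own $r$ directions of contact: the cross-group part of the covariance matrix can have rank $rq$. Our results are as follows.

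\begin{enumerate}
\item An $r$-segmentation is the unique finest one if $3r<\Delta$, where $\Delta$ depends only on the covariances within groups. For generic groups of one column, $\Delta=(k_0+1)p-1$. Uniqueness can fail when $3r=\Delta$ (Theorem \ref{t:id}). For fixed $p,q$ and $3r<\Delta$, a root-$n$ consistent covariance estimator yields a root-$n$ consistent segmentation (Theorem \ref{t:fixed}).
\item Consider a mixing Gaussian series with a well-conditioned $A$, well-separated groups of bounded size and at most $r$ large covariance eigenvalues. Let $\delta_j$ be the $(r+1)$-th canonical correlation of group $j$ with the rest. If $1\le r\le cp$, $\max_j\delta_j\le c$ and $n\ge Cpq$, a polynomial-time method finds the number and sizes of the groups and estimates each group $j$ with error of order
\begin{equation}\label{rate}
\frac{r+\sqrt q}{\sqrt{np}}+\delta_j
\end{equation}
(Theorem \ref{t:up}). The values of the $r$ largest canonical correlations do not enter.
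\item When $p\ge C\log q$, no estimator improves on (\ref{rate}) over this class, except possibly by a factor $\log(2r)$ in the term containing $r$ (Theorem \ref{t:low}).
\end{enumerate}
Thus, in this class, up to about $\sqrt q$ strong correlations per group leave the rate unchanged. A small constant fraction of all $pq$ latent series can be strongly dependent across groups without causing asymptotic bias.

Several ingredients are borrowed. The linear map (\ref{ops}), whose kernel describes an exact segmentation, comes from the work on joint block diagonalization cited above. The Gaussian rounding in our initial step follows Ma, Shi and Steurer (2016) and Schramm and Steurer (2017). Choosing weights by minimizing a largest eigenvalue is an idea from robust mean estimation (Diakonikolas et al., 2019). The lower bound uses moment matching as in Lepski, Nemirovski and Spokoiny (1999). Ranks of off-diagonal blocks are the cut-ranks of graph theory (Oum and Seymour, 2006). Low-rank corrections to a structured matrix in a \emph{known} basis are classical (Anderson and Rubin, 1956; Chandrasekaran, Parrilo and Willsky, 2012). Here the basis is the unknown.

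Section 2 describes the model and the method, and Section 3 states the theory. Section 4 treats tensors and Section 5 gives examples. The proofs are in the Appendix. We write $\|B\|_2$ and $\|B\|_F$ for the operator and Frobenius norms, $\sigma_i(B)$ for the $i$-th largest singular value, and $\ip{B}{B'}=\tr(B^\T B')$. Distances and orthogonality between matrices refer to this inner product. A matrix $Q$ is idempotent if $Q^2=Q$. The coordinate vectors are $e_1,e_2,\dots$.

\section{Methodology}
\subsection{Setting}
Let $Y_t$ be a weakly stationary $p\times q$ series with mean zero and $q\ge2$, observed for $1-k_0\le t\le n$. Put
\[
d=(k_0+1)p,\qquad Z_t=(Y_t^\T,\dots,Y_{t-k_0}^\T)^\T\in\R^{d\times q},\qquad z_t=\Vc(Z_t),\qquad M=\Var(z_t).
\]
For a matrix or vector $H$ with $q$ rows, write $\ul H=H\otimes I_d$.

Suppose the columns of $X_t$ in (\ref{model}) form $q_1$ groups of sizes $l_1,\dots,l_{q_1}$. Let $E_j$ be the coordinate projection on group $j$, and let
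\[
P_j=AE_jA^{-1},\qquad \cA={\rm span}\{P_1,\dots,P_{q_1}\}.
\]
The $P_j$ are nonzero idempotents with $P_jP_k=0$ for $j\ne k$ and $\sum_jP_j=I$. We call any such system a \emph{segmentation}. It does not depend on the choice of bases within groups, and $Y_tP_j^\T$ is the contribution of group $j$ to $Y_t$. For symmetric $N\in\R^{dq\times dq}$ define
\begin{equation}\label{ops}
\cC_N(Q)=\ul QN(I-\ul Q)^\T,\qquad \cD_N(H)=\ul HN-N\ul H^\T .
\end{equation}
The matrix $\cD_N(H)$ is skew-symmetric, and $\cD_N(Q)=\cC_N(Q)-\cC_N(Q)^\T$.

\begin{definition}
Let $\varrho_{j,1}\ge\varrho_{j,2}\ge\cdots$ be the canonical correlations between $\ul{P_j}z_t$ and $(I-\ul{P_j})z_t$, continued by zeros. The system $\{P_j\}$ is an $r$-segmentation if $\varrho_{j,r+1}=0$ for all $j$, that is, if $\rank\cC_M(P_j)\le r$ for all $j$.
\end{definition}

For $r=0$, entries from different groups are uncorrelated up to lag $k_0$. This entrywise notion is the one tested in the grouping step of Gao (2020). It is stronger than the row-averaged notion in the definition given there.

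\begin{remark}
An $r$-segmentation simplifies forecasting. Let $u$ be the current value of one group, $v$ its $k_0$ lags, and $w$ the $k_0$ lags of the other groups. The covariance between $w$ and the residual of $u$ on $v$ has rank at most $r$. Hence the best linear forecast of $u$ from $(v,w)$ uses only $v$ and $r$ linear combinations of $w$. This resembles the global autoregression of Pesaran, Schuermann and Weiner (2004), with unknown units and weights.
\end{remark}

\subsection{Estimation}\label{s:alg}
The inputs are an integer $r\ge1$ and the constant $K$ in the assumptions of Section 3.3. Put $s=5r$. The tuning constants $\eta$ and $C_0$ depend only on $K$.

\medskip\noindent{\bf Step 1 (removing large eigenvalues).} Take five consecutive stretches of $\{1,\dots,n\}$ of length $n_0=\lfloor n/5\rfloor$. Let $\wh M_0,\wh M_1,\wh M_2$ be the averages of $z_tz_t^\T$ over the first, third and fifth. Let $G$ be the orthogonal projection onto the complement of the $r$ leading eigenvectors of $\wh M_0$. Set $N_a=G\wh M_aG$ and $N=N_0$.

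\medskip\noindent{\bf Step 2 (finding the groups).} Let $\wh\Pi$ be the spectral projection of the operator $d^{-1}\cD_N^*\cD_N$ on $\R^{q\times q}$ for the eigenvalues below $1/(8K^2)$. Find the operator $\cV$ closest to $\wh\Pi$ in operator norm subject to
\begin{equation}\label{sdp1}
0\preceq\cV\preceq{\rm Id},\qquad \E\,\Xi\Xi^\T\preceq K^2I,\quad \E\,\Xi^\T\Xi\preceq K^2I\quad\text{for }\Xi\sim \mathcal N(0,\cV).
\end{equation}
Draw $\lceil(4q)^{C_0}\log n\rceil$ independent copies of $\Xi$. For each copy and each $l\le K$, form the spectral idempotent $Q$ for its $l$ eigenvalues of largest modulus, whenever this is well defined. Keep $Q$ if
\begin{equation}\label{test}
\|Q\|_F\le K^2\quad\text{and}\quad\|Q-\wh\Pi Q\|_F\le\eta .
\end{equation}
Go through the kept matrices in order of increasing rank. Accept $Q$ if $|\tr(QQ')|<1/2$ for every $Q'$ accepted before it.

\medskip\noindent{\bf Step 3 (removing the bias).} Apply the following update $\lceil\log_2n\rceil$ times to each accepted $Q$. Define
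\begin{gather*}
\cT=\{H:QHQ=0,\ (I-Q)H(I-Q)=0\},\qquad R_a(H)=\cC_{N_a}(Q)\,\cD_N(H)^\T\ul Q,\\
\cW=\{W\in\R^{dq\times dq}:0\preceq W\preceq I,\ \tr(I-W)\le s\}.
\end{gather*}
Let $\wh W$ minimize over $\cW$ the function
\begin{equation}\label{sdp2}
\varphi(W)=\max_{H\in\cT,\ \|H\|_F\le1}\ip{WR_1(H)}{R_2(H)} .
\end{equation}
Let $\wh H\in\cT$ solve the linear equations
\begin{equation}\label{newton}
\ip{\cD_N(\wh H)}{\cD_N(H)}=-2\tr\{\wh WR_1(H)\}\qquad\text{for all }H\in\cT .
\end{equation}
With $S=\wh HQ-Q\wh H$, replace $Q$ by $Q^+=(I+S)Q(I+S)^{-1}$. Call the final idempotents $\wh P_1,\dots,\wh P_{\wh q_1}$. They are computed separately and need not sum exactly to $I$.

\medskip
With $\wh W=I$, equation (\ref{newton}) would be a Gauss--Newton step for making the cross-covariances small in the least squares sense. The weight $\wh W$ discounts the directions through which the group is linked to the others. The product of two sample stretches in (\ref{sdp2}) keeps the energy of the sampling noise out of this choice.

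Both optimization problems are semidefinite programs, and accuracy $1/n$ suffices for Theorem \ref{t:up}(i). In real arithmetic the running time is polynomial in $n,p,q$, with an exponent that depends on $K$.

\section{Theoretical properties}
We measure the error of an estimate by
\[
\mathcal L=\min_{\pi}\max_j\|\wh P_{\pi(j)}-P_j\|_F ,
\]
where $\pi$ runs over permutations, and put $\mathcal L=\infty$ if $\wh q_1\ne q_1$. For idempotents of equal rank, $\|\wh P-P\|_F$ bounds the distance between their column spaces that is used by Gao (2020).

\subsection{Identification}
Let $M_0=\sum_j\ul{P_j}M\ul{P_j}^\T$ be the within-group part of $M$. Then $\cD_{M_0}$ vanishes on $\cA$. Define
\[
\Delta=\tfrac12\min\{\rank\cD_{M_0}(H):H\notin\cA\}.
\]
A matrix $H$ of rank one shows that $\Delta\le d$. Suppose all groups are single columns, with positive definite $d\times d$ latent covariance matrices $M_1,\dots,M_q$. In latent coordinates the $(j,k)$ block of $\cD_{M_0}(H)$ is $H_{jk}M_k-H_{kj}M_j$. Therefore
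\begin{equation}\label{pencil}
\Delta=d-\max_{j\ne k}\,(\text{largest multiplicity of an eigenvalue of }M_k^{-1}M_j),
\end{equation}
which is generically $d-1$.

\begin{theorem}\label{t:id}
(i) Let $\{P_j\}$ be an $r$-segmentation with $3r<\Delta$. There is $c_M>0$ such that
\[
\sigma_{r+1}\{\cC_M(Q)\}\ge c_M\dist(Q,\cA)\qquad\text{for every idempotent }Q .
\]
In particular, every $r$-segmentation of $Y_t$ is obtained by merging groups of $\{P_j\}$.

(ii) For every $r\ge1$ there is a Gaussian series that has an $r$-segmentation into single columns with $\Delta=d-1=3r$, and a second $r$-segmentation that is not obtained from it by merging.
\end{theorem}

Every segmentation into single columns is a $d$-segmentation. So the parameter $r$ interpolates between the exact model and no restriction at all, and for generic single columns uniqueness persists over one third of this range. This depends on having many rows. For $p=1$, a single factor can use up all $d$ canonical correlations.

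\subsection{Asymptotic properties when $p$ and $q$ are fixed}
Let $\wh M$ be a symmetric estimator of $M$. Let $L_m$ be the minimum of $\max_j\sigma_{r+1}\{\cC_{\wh M}(Q_j)\}$ over segmentations $\{Q_1,\dots,Q_m\}$ with all $\|Q_j\|_F\le K$. Take the largest $m$ with $L_m\le n^{-1/4}$, and a minimizer for that $m$.

\begin{theorem}\label{t:fixed}
Let $p,q$ be fixed, and let $\{P_j\}$ be an $r$-segmentation with $3r<\Delta$ and $\max_j\|P_j\|_F\le K$. If $\wh M-M=O_p(n^{-1/2})$, this estimator has $\mathcal L=O_p(n^{-1/2})$.
\end{theorem}

The sample covariance matrix qualifies under the moment and mixing conditions in Assumptions 1 and 2 of Gao (2020).

\subsection{Error bounds when $p$ and $q$ diverge}
Fix $K\ge2$ with $k_0\le K$. From here on, $c$ and $C$ denote positive constants that depend only on $K$. The segmentation $\{P_j\}$ need not be an exact $r$-segmentation. Put $\delta_j=\varrho_{j,r+1}$.

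\begin{assumption}\label{a1}
The series is Gaussian, and its $\alpha$-mixing coefficients satisfy $\alpha(k)\le Kk^{-2}$.
\end{assumption}
\begin{assumption}\label{a2}
$\|A\|_2\|A^{-1}\|_2\le K$ and $\max_jl_j\le K$.
\end{assumption}
\begin{assumption}\label{a3}
There is a symmetric $M_\flat$ with $\rank(M-M_\flat)\le r$, $\|M_\flat\|_2\le K$ and
\[
\|\cD_{M_\flat}(H)\|_F\ge K^{-1}\sqrt d\,\|H\|_F\qquad\text{for all }H\perp\cA .
\]
\end{assumption}

Assumption \ref{a3} allows $r$ eigenvalues of $M$ to be arbitrarily large. Its inequality is a quantitative version of the requirement that $\Delta$ be of order $d$. Section 5 shows how to check it.

\begin{theorem}\label{t:up}
Let Assumptions \ref{a2} and \ref{a3} hold, with $1\le r\le cp$ and $\max_j\delta_j\le c$.

(i) Let Assumption \ref{a1} hold, $y\ge1$ and $n\ge C(pq+y)$. With probability at least $1-Ce^{-y}-C/n$, the method of Section \ref{s:alg} gives $\wh q_1=q_1$ and, after relabelling, $\rank\wh P_j=l_j$ and
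\[
\|\wh P_j-P_j\|_F\le C\Big\{\frac{r+\sqrt{q+y}}{\sqrt{np}}+\delta_j\Big\}\qquad\text{for all }j .
\]

(ii) Suppose the method is run with $\wh M_0=\wh M_1=\wh M_2=M$ and any $n\ge2$. With probability at least $1-1/n$ it finds all groups, and after $i$ updates the error for group $j$ is at most $2^{-i}+C\delta_j$. For an $r$-segmentation the iterates therefore converge to the $P_j$ exactly.
\end{theorem}

\begin{remark}
In Gao (2020), the eigenvalues that separate the groups lie in an interval of length $k_0\kappa^2$, where $\kappa\le1$ is the largest norm of the standardized autocovariances. So the smallest gap is at most $k_0\kappa^2/(q_1-1)$, while the sparsity factor in that paper is at least $q/q_1$. The bound in its Theorem 3(ii) for the worst group is thus at least of order $q/\sqrt n$. To be informative for both columns and rows it needs $n\gg\max(p,q)^2\ge pq$. For the columns alone it allows $p\gg n$, which we do not, and it does not require Gaussian data.
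\end{remark}

\subsection{A lower bound}
\begin{theorem}\label{t:low}
Let $K$ exceed a certain absolute constant. Suppose $p\ge C\log q$, $n\ge Cpq$, $1\le r\le p$ and $0\le\delta\le c$. For every estimator there are a series and a segmentation satisfying Assumptions \ref{a1}--\ref{a3} and $\max_j\delta_j\le\delta$ such that, with probability at least $1/4$,
\[
\mathcal L\ge c\Big\{\frac{r/\log(2r)+\sqrt q}{\sqrt{np}}+\delta\Big\}.
\]
\end{theorem}

Where both theorems apply, Theorem \ref{t:up} is rate-optimal for $r\le\sqrt q$, and within a factor $\log(2r)$ of optimal otherwise. We have not closed this gap. We also do not know whether the whole range $3r<\Delta$ can be reached in polynomial time.

\section{Segmenting tensor-valued time series}
Let $\mathbb Y_t=\mathbb X_t\times_1A^{(1)}\cdots\times_hA^{(h)}$ have size $p_1\times\cdots\times p_h$, with invertible $A^{(m)}$, and let $p_*=\prod_mp_m$. Arrange its mode-$m$ fibres as the rows of a $(p_*/p_m)\times p_m$ matrix $Y_t^{(m)}$. Then
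\[
Y_t^{(m)}=B^{(m)}X_t^{(m)}A^{(m)\T},
\]
where $B^{(m)}$ is a Kronecker product of the other transformations. Multiplication on the left by an invertible matrix changes neither the canonical correlations between column groups nor $\Delta$. So the segmentation identified by Theorem \ref{t:id} in one mode does not depend on which other modes have been transformed before. All modes can be estimated from the original data, and a union bound gives the following result. The case $h=2$ is the two-sided model for matrices.

\begin{corollary}
Suppose each $Y_t^{(m)}$ satisfies Assumptions \ref{a1}--\ref{a3} with $1\le r_m\le cp_*/p_m$ and $\max_j\delta^{(m)}_j\le c$. Let $y\ge1$ and $n\ge C(p_*+y)$. With probability at least $1-Ch(e^{-y}+1/n)$, the groups of all modes are found and
\[
\|\wh P_j^{(m)}-P_j^{(m)}\|_F\le C\Big\{(r_m+\sqrt{p_m+y})\sqrt{\frac{p_m}{np_*}}+\delta_j^{(m)}\Big\}\qquad\text{for all }m,j .
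\]
\end{corollary}

\section{Examples}
The examples are analytic. We report no simulations, and the method has not been tuned for practical use.

\medskip\noindent{\bf Example 1 (no eigenvalue gap).} Consider an exact segmentation into single columns with bounded $\|M\|_2$, $\|A\|_2$ and $\|A^{-1}\|_2$. Up to constants, Assumption \ref{a3} with $M_\flat=M$ says that
\begin{equation}\label{pair}
\|aM_j-bM_k\|_F^2\ge c\,d\,(a^2+b^2)\qquad\text{for all }a,b\in\R,\ j\ne k .
\end{equation}
Let $k_0=1$, and let the entries of $X_t$ be independent AR(1) series with variance one and coefficients $\pm1/2$. Suppose each column has equally many of both signs and any two columns differ in at least $p/4$ signs. The left side of (\ref{pair}) is then at least $2p(a-b)^2+p(a+b)^2/8$, so (\ref{pair}) holds. All row-averaged autocovariances of $X_t$ are multiples of $I_q$, so the eigenvalue gap of Gao (2020) is zero.

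\medskip\noindent{\bf Example 2 (common factors).} Take an exactly segmented series whose covariance matrix can serve as $M_\flat$. Add a jointly stationary term $F_t$ such that $\Vc(F_t)$ lies in a fixed subspace of dimension $r_0$. This changes $M$ by a matrix of rank at most $r=2(k_0+1)r_0$. Hence Assumption \ref{a3} holds and all $\delta_j=0$, whatever the loadings, the strength of the factors, or their correlation with the original series.

\medskip\noindent{\bf Example 3 (many exceptional series).} In each group mark $r_0$ latent series. Let the marked series depend on each other in any way, and let each unmarked series be uncorrelated with the other groups at all lags. This is an $r$-segmentation with $r=(k_0+1)r_0$. If $\|M\|_2\le K$ and $r\le cp$, then under Assumption \ref{a2} it suffices, up to constants, to check the inequality in Assumption \ref{a3} for the within-group part $M_0$. Indeed, in latent coordinates $M-M_0=O(M-M_0)$, where $O$ projects on the marked coordinates, and $\|\ul HO\|_F^2\le r\|H\|_F^2$. Therefore $\|\cD_{M-M_0}(H)\|_F\le C\sqrt r\|H\|_F$. With $r_0$ proportional to $p$, the marked series make up a constant fraction of all $pq$ latent series.

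\section*{Appendix: Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
Let $\Pi$ be the orthogonal projection of $\R^{q\times q}$ onto $\cA$. For $J\subset\{1,\dots,q_1\}$ let $P_J=\sum_{j\in J}P_j$. We use the norm
\[
\|B\|_{(s)}=\Big\{\sum_{i\le s}\sigma_i(B)^2\Big\}^{1/2}=\max\{\ip{B}{\Gamma}:\rank\Gamma\le s,\ \|\Gamma\|_F\le1\},
\]
which satisfies $\|B\|_{(s)}^2\le(s/s')\|B\|_{(s')}^2$ for $s'\le s$. We also use three standard facts.
\begin{description}
\item[(F1)] For a standard Gaussian vector $g$ and symmetric $T$, we have $|g^\T Tg-\tr T|\le C(\|T\|_F\sqrt x+\|T\|_2x)$ with probability at least $1-2e^{-x}$ (Rudelson and Vershynin, 2013).
\item[(F2)] If $\Xi$ is a centred Gaussian $q\times q$ matrix with $\E\,\Xi\Xi^\T\preceq K^2I$ and $\E\,\Xi^\T\Xi\preceq K^2I$, then $\Pr(\|\Xi\|_2\ge t)\le2qe^{-t^2/(2K^2)}$ (Tropp, 2012).
\item[(F3)] The $d\times d$ matrices of rank at most $s$ and Frobenius norm one have an $\epsilon$-net of size $(9/\epsilon)^{(2d+1)s}$ (Cand\`es and Plan, 2011). The unit sphere of $\R^q$ has one of size $(3/\epsilon)^q$.
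\end{description}

\noindent{\bf Proof of Theorem \ref{t:id}.} (i) Passing to latent coordinates preserves ranks and changes singular values and distances by bounded factors. So we may take $A=I$. Let $V_j$ be the space of vectors $v$ in the range of $\ul{E_j}$ for which $Mv$ is also in that range. It has codimension at most $r$ there. On $V=\bigoplus_jV_j$ we have $Mv=M_0v$, and therefore
\[
v^\T\cD_M(H)w=v^\T\ul HMw-(Mv)^\T\ul H^\T w=v^\T\cD_{M_0}(H)w\qquad(v,w\in V).
\]
Let $F(H)$ be the matrix of this form in an orthonormal basis of $V$. It is linear in $H$ and vanishes on $\cA$.

Let $H\notin\cA$. Then $H$ has a nonscalar diagonal block or a nonzero off-diagonal block. So there is a set $J$ of at most two groups with $H'=P_JHP_J\notin\cA$. Since $M_0$ is block diagonal, $\ul{P_J}\cD_{M_0}(H)\ul{P_J}=\cD_{M_0}(H')$, which has rank at least $2\Delta$. The space $\bigoplus_{j\in J}V_j$ has codimension at most $2r$ in the range of $\ul{P_J}$. Restricting both arguments to it lowers the rank by at most $4r$. Hence $\rank F(H)\ge2\Delta-4r>2r$.

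By compactness of the unit sphere of $\cA^\perp$, there is $c_M>0$ with $\sigma_{2r+1}\{F(H)\}\ge2c_M\dist(H,\cA)$ for all $H$. Weyl's inequality gives
\[
\sigma_{2r+1}\{F(Q)\}\le\sigma_{2r+1}\{\cD_M(Q)\}\le2\sigma_{r+1}\{\cC_M(Q)\}.
\]
This proves the inequality. The last assertion follows because the idempotents in $\cA$ are the $P_J$.

(ii) Take $q=3$, $k_0=0$ and $p=d=3r+1$, and write $\R^d=(\R^3)^r\oplus\R$. In the $i$-th copy of $\R^3$ choose a unit vector $f_i$ and three unit vectors $g_{i1},g_{i2},g_{i3}$ that are orthogonal to $f_i$ and sum to zero. Put $g_i=\sum_je_j\otimes g_{ij}$. For $a_i,b_i>0$, let the $z_t$ be independent with covariance matrix
\[
M=I+\sum_{i=1}^r\big\{a_i\diag(1,2,3)\otimes f_if_i^\T+b_ig_ig_i^\T\big\}.
\]
Only the terms $b_ig_ig_i^\T$ contribute to $\cC_M(E_j)$, so $\{E_1,E_2,E_3\}$ is an $r$-segmentation. The diagonal blocks are $M_j=I+\sum_i(ja_if_if_i^\T+b_ig_{ij}g_{ij}^\T)$. For $j\ne k$, the eigenvalues of $M_k^{-1}M_j$ are $1$, the ratios $(1+ja_i)/(1+ka_i)$, and pairs $\mu_i^{\pm1}$ with $\mu_i+\mu_i^{-1}=2+3b_i^2/(4+4b_i)$. They are distinct for generic $a_i,b_i$, so $\Delta=d-1$ by (\ref{pencil}).

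Let $Q$ be the $3\times3$ matrix with all entries $1/3$. Then $\ul Qg_i=0$, and so
\[
\cC_M(Q)=\{Q\diag(1,2,3)(I-Q)\}\otimes\sum_ia_if_if_i^\T
\]
has rank at most $r$. Since $\cC_M(I-Q)=\cC_M(Q)^\T$, the system $\{Q,I-Q\}$ is an $r$-segmentation, and $Q\notin\cA$. $\Box$

\begin{lemma}\label{l:round}
Suppose $\|A\|_2\|A^{-1}\|_2\le K$. For every idempotent $Q$ with $\|Q\|_F\le K^2$ there is $J$ with $\|Q-P_J\|_F\le C\dist(Q,\cA)$.
\end{lemma}
\noindent{\bf Proof.} Write $\Pi Q=\sum_jx_jP_j$. Since $Q^2=Q$, we have $\|\sum_j(x_j^2-x_j)P_j\|_F\le C\dist(Q,\cA)$. For any coefficients $b_j$, the norm $\|\sum_jb_jP_j\|_F$ is within a factor $K$ of $(\sum_jl_jb_j^2)^{1/2}$. Also $\min(|x|,|1-x|)\le2|x^2-x|$. So we may take $J=\{j:x_j>1/2\}$. $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{t:fixed}.} Constants in this proof may depend on $A$ and $M$. The true segmentation shows that $L_{q_1}=O_p(n^{-1/2})$. So the selected $m$ is at least $q_1$ with probability tending to one. By Theorem \ref{t:id} and Lemma \ref{l:round}, each selected $Q_j$ is within $C(L_m+\|\wh M-M\|_2)=o_p(1)$ of some $P_{J_j}$. The $Q_j$ have norm at least one and sum to $I$. Hence, with probability tending to one, the $J_j$ are nonempty and partition $\{1,\dots,q_1\}$. Then $m=q_1$, the $J_j$ are singletons, and the bound is $O_p(n^{-1/2})$. $\Box$

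\medskip
We now prepare the proof of Theorem \ref{t:up}. Let $M_*=GMG$ and $U_a=N_a-M_*$. Let $\omega=(u,B,v)$, where $u,v\in\R^q$ are unit vectors and $B$ is either $I_q$ or $ww'^\T$ with unit vectors $w,w'$. Define the $d\times d$ matrices
\[
\Theta_a(\omega)=\ul u^\T U_a\ul BN\ul v\qquad(a=1,2).
\]

\begin{lemma}\label{l:noise}
Under the conditions of Theorem \ref{t:up}(i), put $\ve_0=C\sqrt{(dq+y)/n}$ and $\nu=C(r+\sqrt{q+y})/\sqrt{nd}$. With probability at least $1-Ce^{-y}-C/n$,
\begin{equation}\label{rel}
(1-\ve_0)M\preceq\wh M_0\preceq(1+\ve_0)M,
\end{equation}
and, for all $\omega,\omega'$ and $a=1,2$,
\begin{equation}\label{noise}
|\tr\Theta_a(\omega)|\le d\nu,\qquad\|\Theta_a(\omega)\|_{(s)}\le\frac{d\nu}{\sqrt s},\qquad|\ip{\Theta_1(\omega)}{\Theta_2(\omega')}|\le\frac{d^2\nu^2}{s}.
\end{equation}
\end{lemma}
\noindent{\bf Proof.} Two centred jointly Gaussian variables with correlation $\rho$ are both positive with probability $1/4+\arcsin(\rho)/(2\pi)$. So linear functions of parts of the series that are $k$ time units apart have correlation at most $2\pi\alpha(k)$ in absolute value. This has two consequences.

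First, the covariance matrix of $(z_t)$ over a stretch is at most $CI_{n_0}\otimes M$. Second, the canonical correlations between one of the three stretches and the later ones are at most $Cn^{-2}$, and there are at most $n_0dq\le Cn^2$ of them. The corresponding mutual information $-\frac12\sum_i\log(1-\rho_i^2)$ is at most $Cn^{-2}$. By Pinsker's inequality, we may treat the three stretches as independent at a cost of $C/n$ in probability.

Now (\ref{rel}) follows by applying (F1) to the whitened vectors $z_t$, over a net of the unit sphere in the range of $M$. Assumption \ref{a3} gives $\sigma_{r+1}(M)\le K$. Since $\ve_0\le1/2$, (\ref{rel}) implies $\|N\|_2=\sigma_{r+1}(\wh M_0)\le2K$ and $(1-\ve_0)M_*\preceq N\preceq(1+\ve_0)M_*$. Thus
\begin{equation}\label{bdd}
\|N\|_2+\|M_*\|_2\le C,\qquad\|N-M_*\|_2\le C\ve_0 .
\end{equation}

Condition on a first stretch for which this holds. Over each other stretch, $(Gz_t)$ has a covariance matrix of norm at most $C$. By (F1), for fixed $T$ and $x\le Cn$,
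\begin{equation}\label{hw}
|\ip{U_a}{T}|\le C\|T\|_F\sqrt{x/n}\qquad\text{with probability at least }1-2e^{-x}.
\end{equation}
The quantities below are multilinear in a bounded number of unit vectors and, in one case, a low-rank matrix $\Gamma$. A difference of two matrices of rank at most $s'$ is a sum of two orthogonal matrices of rank at most $s'$, where orthogonality refers to $\ip{\cdot}{\cdot}$. So each supremum is at most twice the maximum over nets of a small constant radius. Write $q'=q+y$.

The trace of $\Theta_a(\omega)$ has the form $\ip{U_a}{T}$ with $\|T\|_F\le C\sqrt d$. Taking $x=Cq'$ bounds it uniformly by $C\sqrt{dq'/n}\le d\nu$.

Next let $s'=\min(s,\lceil q'/d\rceil)$. For $\|\Gamma\|_F=1$, the quantity $\ip{\Theta_a(\omega)}{\Gamma}$ has the form $\ip{U_a}{T}$ with $\|T\|_F\le C$. Use (F3) and take $x=C(s'd+q')\le Cn$. This gives $\|\Theta_a(\omega)\|_{(s')}^2\le C(s'd+q')/n$ uniformly. Either $s'=s$ or $s'd\ge q'$, so
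\[
\|\Theta_a(\omega)\|_{(s)}^2\le C(sd+q')/n\le d^2\nu^2/s .
\]

In particular $\|\Theta_2(\omega')\|_F^2\le C(d^2+dq'/s)/n$. Condition also on $\wh M_2$. Then $\ip{\Theta_1(\omega)}{\Theta_2(\omega')}=\ip{U_1}{T}$ with $\|T\|_F\le C\|\Theta_2(\omega')\|_F$. By (\ref{hw}) with $x=Cq'$, it is uniformly at most $C(d\sqrt{q'}+dq'/s)/n\le d^2\nu^2/s$ in absolute value. $\Box$

\medskip
The next three lemmas use only Assumptions \ref{a2} and \ref{a3}, the inequality $s\le d$, (\ref{rel}) with $\ve_0\le1/2$, its consequence (\ref{bdd}), and (\ref{noise}). Put
\[
\ve=C\big(\sqrt{r/d}+\max_j\delta_j+\ve_0\big).
\]

\begin{lemma}\label{l:det}
We have $\sigma_{s+1}\{\cC_{M_*}(P_j)\}\le C\delta_j$ for all $j$, and
\begin{equation}\label{gap}
\|\cD_N(H)\|_F\le\ve\sqrt d\|H\|_F\ \ (H\in\cA),\qquad\|\cD_N(H)\|_F\ge(K^{-1}-\ve)\sqrt d\|H\|_F\ \ (H\perp\cA).
\end{equation}
\end{lemma}
\noindent{\bf Proof.} Let $\Sigma_1,\Sigma_2$ be the covariance matrices of $\ul{P_j}z_t$ and $(I-\ul{P_j})z_t$. Then $\cC_M(P_j)=\Sigma_1^{1/2}R\Sigma_2^{1/2}$, where $R$ has singular values $\varrho_{j,i}$. Since $\sigma_{r+1}(\Sigma_i)\le C$, the product inequality for singular values gives $\sigma_{3r+1}\{\cC_M(P_j)\}\le C\delta_j$. The first claim follows from $\rank(M_*-M)\le2r$.

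The matrix $\cC_{M_*}(P_j)$ has norm at most $C$ and rank at most $Kd$. So its squared Frobenius norm is at most $C(r+d\delta_j^2)$. For $H=\sum_jx_jP_j$ we have $\cD_{M_*}(H)=T-T^\T$ with $T=\sum_jx_j\cC_{M_*}(P_j)$. The matrices $\ul A^{-1}\cC_{M_*}(P_j)$ occupy disjoint sets of rows. Hence $\|T\|_F^2\le C\sum_jx_j^2(r+d\delta_j^2)$, and $\sum_jx_j^2\le C\|H\|_F^2$.

For any $H$, we have $\|\cD_{M_*-M_\flat}(H)\|_F\le C\sqrt r\|H\|_F$, because $M_*-M_\flat$ has rank at most $3r$ and norm at most $C$. Also $\|\cD_{N-M_*}(H)\|_F\le C\ve_0\sqrt d\|H\|_F$. These bounds and Assumption \ref{a3} give (\ref{gap}). $\Box$

\begin{lemma}\label{l:init}
For each sufficiently small $\eta>0$ there are $C_0$ and $\ve_1>0$, depending only on $K$ and $\eta$, with the following property. If $\ve\le\ve_1$, then with probability at least $1-1/n$ over the draws, Step 2 accepts exactly $q_1$ idempotents, one within distance $C\eta$ of each $P_j$ and of the same rank.
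\end{lemma}
\noindent{\bf Proof.} Let $T=d^{-1/2}\cD_N$, so that $\|T\|\le C$. By (\ref{gap}), the operator $T({\rm Id}-\Pi)$ is within $\ve$ of $T$, has kernel $\cA$, and has all other singular values at least $1/(2K)$. The Davis--Kahan theorem gives $\|\wh\Pi-\Pi\|\le C\ve$.

The operator $\Pi$ satisfies (\ref{sdp1}). To see this, write $\Xi\sim\mathcal N(0,\Pi)$ as $\sum_jx_jP_j=ADA^{-1}$ with diagonal $D$. Each $x_j$ is an eigenvalue, so it is a linear functional of norm at most one on $\cA$, and $\E x_j^2\le1$. Therefore $\E\,\Xi\Xi^\T\preceq\|A^{-1}\|_2^2A(\E D^2)A^\T\preceq K^2I$. The same argument applies to $\Xi^\T\Xi$. It follows that $\|\cV-\Pi\|\le C\ve$.

Fix $P=P_j$, so that $1\le\|P\|_F\le K^{3/2}$. For $\Xi\sim\mathcal N(0,\cV)$, the variable $\xi=\ip{\Xi}{P}$ has variance $v\in[1/2,C]$. We can write
\[
\Xi=(\xi/v)\cV P+\Xi',
\]
where $\Xi'$ is centred Gaussian and independent of $\xi$. It inherits the moment bounds in (\ref{sdp1}). With $t=K\sqrt{2\log(4q)}$, (F2) gives $\|\Xi'\|_2\le t$ with probability at least $1/2$. So for $\eta_1\in(0,1)$, with probability at least $(4q)^{-C/\eta_1^2}$, we have both $\|\Xi'\|_2\le t$ and $\xi/v\ge t/\eta_1$. On this event
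\[
\|(v/\xi)\Xi-P\|_2\le C\ve+\eta_1 .
\]
The resolvent $(\zeta-P)^{-1}=P/(\zeta-1)+(I-P)/\zeta$ has norm at most $C$ when $\zeta$ is at distance at least $1/4$ from $\{0,1\}$. So for small $\ve$ and $\eta_1$, the matrix $(v/\xi)\Xi$ has $l_j$ eigenvalues within $1/4$ of $1$ and the rest within $1/4$ of $0$. Integrating the resolvent shows that the corresponding idempotent $Q$ has $\|Q-P\|_2\le C(\ve+\eta_1)$. Since $\rank(Q-P)\le2K$, we can choose $\eta_1$ and $\ve_1$ so that $\|Q-P\|_F\le\eta/2$ and $Q$ passes (\ref{test}). For $C_0$ large, such a draw occurs for every $j$ with probability at least $1-1/n$.

Conversely, any $Q$ that passes (\ref{test}) has $\dist(Q,\cA)\le2\eta$. By Lemma \ref{l:round}, it is within $C\eta<1$ of some $P_J$, and so has the same rank. For two such matrices, $\tr(QQ')$ is within $C\eta<1/2$ of $\sum_{j\in J\cap J'}l_j$. Thus a candidate is accepted exactly when its set $J$ is disjoint from those accepted earlier. A candidate with $|J|>1$ is examined after the candidates for each of its elements, which have smaller rank. By induction along the list, no such candidate is accepted, and exactly one is accepted for each singleton. $\Box$

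\begin{lemma}\label{l:step}
There is $c>0$ with the following property. If $Q$ is idempotent and $e=\|Q-P_j\|_F$, $\ve$ and $\nu$ are at most $c$, then the update in Step 3 is well defined and
\[
\|Q^+-P_j\|_F\le e/2+C(\nu+\delta_j).
\]
\end{lemma}
\noindent{\bf Proof.} Write $P=P_j$ and $\bar e=e+\delta_j$. Note that $\rank Q=l_j$. Let $L$ be the best approximation of $\cC_{M_*}(P)$ of rank at most $s$, and let $L'=\cC_{M_*}(P)-L$. Then $\ul PL=L$, $\|L'\|_2\le C\delta_j$ and $\rank L'\le Kd$.

\emph{Decomposition.} Fix $H\in\cT$ with $\|H\|_F\le1$. It has rank at most $2K$. With $B_H=\cD_N(H)^\T\ul Q$, write $R_a(H)=R^L+R^S+R_a^U$, where
\[
R^L=LB_H,\qquad R^S=\{\cC_{M_*}(Q)-L\}B_H,\qquad R^U_a=\cC_{U_a}(Q)B_H .
\]
All three have rank at most $Kd$, and $\|R^S\|_2\le C\bar e$. In
\[
R_a^U=\ul QU_a(I-\ul Q^\T)(N\ul H^\T-\ul HN)\ul Q,
\]
expand $Q$ and $H$ in singular vectors. This gives at most $C$ terms $\gamma\,\ul x\,\Theta_a(\omega)\,\ul{x'}^\T$, with $|\gamma|\le C$ and unit vectors $x,x'$. The matrices $\ul x$ and $\ul{x'}$ have orthonormal columns, and $\ul{x'}^\T\ul x=(x'^\T x)I_d$. So the three bounds (\ref{noise}) hold for $R_1^U$ and $R_2^U$, up to a constant factor.

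Put $F_a=R^S+R_a^U$ and
\[
\beta^2=d\bar e^{\,2}+d^2\nu(\bar e+\nu)/s .
\]
Since $\|R^S\|_F\le C\sqrt d\,\bar e$ and $\|R_a^U\|_F\le Cd^{3/2}\nu/s$, we obtain
\begin{equation}\label{F}
\|F_a\|_{(s)}\le C\beta,\qquad|\ip{F_1}{F_2}|\le C\beta^2 .
\end{equation}

\emph{The weight removes $R^L$.} For $W\in\cW$, the matrix $I-W$ is a convex combination of orthogonal projections of rank at most $s$. By (\ref{F}),
\[
|\ip{(I-W)F_1}{F_2}|\le C\beta^2,\qquad|\tr\{(I-W)F_1\}|\le C\sqrt s\beta .
\]
Let $x_W=\|W^{1/2}R^L\|_F$. The matrix $WR^L$ has rank at most $s$ and Frobenius norm at most $x_W$. Expanding the inner product therefore gives
\begin{equation}\label{key}
|\ip{WR_1(H)}{R_2(H)}-x_W^2|\le C\beta x_W+C\beta^2 .
\end{equation}
The orthogonal projection $W_0$ onto the complement of the column space of $L$ belongs to $\cW$. It has $x_{W_0}=0$ for every $H$. Hence $\varphi(\wh W)\le\varphi(W_0)\le C\beta^2$. Now (\ref{key}) yields $x_{\wh W}\le C\beta$ for every $H$, and so $|\tr(\wh WR^L)|\le C\sqrt s\beta$. Also $|\tr R_1^U|\le Cd\nu\le C\sqrt s\beta$. Together these bounds give
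\begin{equation}\label{score}
|\tr\{\wh WR_1(H)\}-\tr R^S|\le C\sqrt s\beta\le Cd(\ve e+\sqrt{\nu e}+\nu+\delta_j).
\end{equation}

\emph{The signal.} We have $\tr R^S=\ip{\ul Q\{\cC_{M_*}(Q)-L\}}{\cD_N(H)}$ and
\[
\ul Q\{\cC_{M_*}(Q)-L\}=\cC_{M_*}(Q)-\cC_{M_*}(P)+L'-(\ul Q-\ul P)L .
\]
The last two terms have nuclear norm at most $C(d\delta_j+se)$. As $\cD_N(H)$ is skew-symmetric, the first two contribute $\frac12\ip{\cD_{M_*}(Q-P)}{\cD_N(H)}$. Replacing $M_*$ by $N$ changes this by at most $Cd\ve e$. With (\ref{newton}) and (\ref{score}), we conclude that
\begin{equation}\label{normal}
|\ip{\cD_N(Q+\wh H-P)}{\cD_N(H)}|\le Cd(\ve e+\sqrt{\nu e}+\nu+\delta_j)
\end{equation}
for any solution $\wh H$ of (\ref{newton}).

\emph{The update.} Let $\Psi_Q(H)=QH(I-Q)+(I-Q)HQ$. This map is a projection onto $\cT$. It is within $Ce$ of $\Psi_P$, which vanishes on $\cA$. So $\|H\|_F\le C\dist(H,\cA)$ for $H\in\cT$. By (\ref{gap}), $\|\cD_N(H)\|_F\ge c\sqrt d\|H\|_F$ on $\cT$. In particular (\ref{newton}) has a unique solution.

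Let $D=P-Q$ and $H_*=\Psi_Q(D)$. The identity $P^2=P$ reads $QD+DQ+D^2=D$. It implies $QDQ=-QD^2Q$ and $(I-Q)D(I-Q)=(I-Q)D^2(I-Q)$. Hence $\|D-H_*\|_F\le Ce^2$. Taking $H$ proportional to $\wh H-H_*$ in (\ref{normal}) gives
\[
\|Q+\wh H-P\|_F\le C(e^2+\ve e+\sqrt{\nu e}+\nu+\delta_j).
\]
In particular $\|\wh H\|_F\le C(e+\nu+\delta_j)$, so $I+S$ is invertible. Since $SQ-QS=\Psi_Q(\wh H)=\wh H$, we have $\|Q^+-Q-\wh H\|_F\le C\|\wh H\|_F^2$. The claim follows for small $c$, because $C\sqrt{\nu e}\le e/4+C^2\nu$. $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{t:up}.} Choose $\eta$ so that the accuracy $C\eta$ in Lemma \ref{l:init} is below both $1$ and the radius $c$ in Lemma \ref{l:step}. Then choose the constants in the theorem so that $\ve$ and $\nu$ are small enough for both lemmas, and so that the term $C(\nu+\delta_j)$ in Lemma \ref{l:step} is at most half that radius. On the events of Lemmas \ref{l:noise} and \ref{l:init}, the iterates stay within the radius and keep their rank. After $i$ updates the error is at most $2^{-i}+C(\nu+\delta_j)$. The bounds (\ref{noise}) are uniform in $\omega$, so the same data can be used in all updates. Taking $i=\lceil\log_2n\rceil$ proves (i). In case (ii), (\ref{rel}) and (\ref{noise}) hold with $\ve_0=\nu=0$. $\Box$

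\medskip
In the rest of the Appendix, $\ul H=H\otimes I_p$ and $\Phi=e_1e_2^\T+e_2e_1^\T\in\R^{q\times q}$.

\begin{lemma}\label{l:mom}
For each $\ell\ge2$ there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ whose moments of orders $2,\dots,\ell$ agree and whose means differ by at least $2/\ell$.
\end{lemma}
\noindent{\bf Proof.} Bernstein's inequality states that $|f'(0)|\le\ell\max_{[-1,1]}|f|$ for polynomials of degree at most $\ell$. So the function $t$ has uniform distance at least $1/\ell$ from the span of $1,t^2,\dots,t^\ell$. By the Hahn--Banach theorem, there is a signed measure $\mu$ of total variation one that annihilates this span and has $\int t\,d\mu\ge1/\ell$. Take $\pi_1=2\mu^+$ and $\pi_0=2\mu^-$. $\Box$

\begin{lemma}\label{l:one}
Let $\Sigma_0\succeq I/4$ be a $pq\times pq$ matrix, $n\ge p$, and $\tau=c_2\sqrt{p/n}$ with $c_2$ below a small absolute constant. Draw $u$ uniformly from $\{\pm p^{-1/2}\}^p$ and, independently, $t$ from $\pi_a$. Then draw $n$ independent vectors from $\mathcal N\{0,\Sigma_0+\tau t\,\Phi\otimes(uu^\T-I/p)\}$. The laws of the sample for $a=0$ and $a=1$ are within total variation distance $2^{1-\ell}$.
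\end{lemma}
\noindent{\bf Proof.} Let $S_u=\Sigma_0^{-1/2}\{\Phi\otimes(uu^\T-I/p)\}\Sigma_0^{-1/2}$, so that $\|S_u\|_2\le4$ and $\E S_u=0$. Let $L_{\lambda,u}$ be the density of $\mathcal N(0,I+\lambda S_u)^{\otimes n}$ relative to $\mathcal N(0,I)^{\otimes n}$, and let $L_\lambda=\E_uL_{\lambda,u}$. These functions extend analytically to a neighbourhood of the complex disc $|\lambda|\le2\tau$. A Gaussian integral gives
\[
\big|\E\,L_{\lambda,u}\overline{L_{\lambda,u'}}\big|=\big|\det(I-|\lambda|^2S_uS_{u'})\big|^{-n/2}.
\]
For $\|T\|_2\le1/2$, the power series of the logarithm gives $\big|\log|\det(I-T)|\big|\le|\tr T|+\|T\|_F^2$. Put
\[
\chi=\sum_{a,b\in\{1,2\}}\{(e_a\otimes u)^\T\Sigma_0^{-1}(e_b\otimes u')\}^2 .
\]
In $S_uS_{u'}$, the term containing both $uu^\T$ and $u'u'^\T$ has absolute trace and squared Frobenius norm at most $C\chi$. The other three terms have nuclear norm at most $C/p$. Hence, for independent $u,u'$,
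\[
\E|L_\lambda|^2\le\E\exp\{Cc_2^2(p\chi+1)\}\le4 .
\]
The last step holds because, given $u$, the variable $p\chi$ is a sum of four squares of sub-Gaussian variables with bounded parameters.

Write $L_\lambda=\sum_i\lambda^iL^{(i)}$. By Cauchy's formula and Minkowski's inequality, $L^{(i)}$ has $L^2$ norm at most $2(2\tau)^{-i}$. The derivative of $L_{\lambda,u}$ at $\lambda=0$ is linear in $S_u$, so $L^{(1)}=0$. Thus all terms with $i\le\ell$ vanish in $\int L_{\tau t}\,d(\pi_1-\pi_0)(t)$. The $L^1$ norm of this function is therefore at most $4\sum_{i>\ell}2^{-i}=2^{2-\ell}$. $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{t:low}.} Since $p\ge C\log q$, Hoeffding's inequality gives sign vectors $w_2,\dots,w_q\in\{\pm1\}^p$ whose inner products with each other and with the vector of ones are at most $p/4$ in absolute value. Let
\[
\Lambda_1=I_p,\qquad\Lambda_j=I_p+\tfrac12\diag(w_j)\ \ (j\ge2),\qquad\Sigma^\circ=\diag(\Lambda_1,\dots,\Lambda_q).
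\]
The Gram matrix of the vector of ones and any one or two of the $w_j$ is at least $(p/2)I$. So $\|a\Lambda_j-b\Lambda_k\|_F^2\ge c\,p(a^2+b^2)$ for $j\ne k$, with an absolute constant.

In all models below, the $\Vc(Y_t)$ are independent $\mathcal N(0,\Sigma)$, the groups are single columns, and
\[
\|\Sigma-\Sigma^\circ\|_2\le c_1,\qquad A=I+ve_1^\T,\qquad v\perp e_1,\qquad\|v\|_2\le c_1,
\]
for a small absolute constant $c_1$. Then $P_1=(e_1+v)e_1^\T$ and $P_j=e_j(e_j-v_je_1)^\T$ for $j\ge2$. If $H\perp\cA$, the diagonal of $H$ has norm at most $2c_1\|H\|_F$. Hence
\[
\|\cD_\Sigma(H)\|_F\ge\|\cD_{\Sigma^\circ}(H)\|_F-2c_1\sqrt p\|H\|_F\ge c\sqrt p\|H\|_F
\]
with an absolute constant. As $M$ consists of $k_0+1$ copies of $\Sigma$, Assumptions \ref{a1}--\ref{a3} hold with $M_\flat=M$. If $\mathcal L<1/2$, the estimate of $P_1$ is the only one whose $(1,1)$ entry exceeds $1/2$, and its first column estimates $e_1+v$ with error at most $\mathcal L$. So it suffices to prove three lower bounds for estimating $v$ and to take the largest.

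\emph{The term $\delta$.} Take $\Sigma=\Sigma^\circ$ with $v=0$ or $v=c\delta e_2$. In both cases the latent covariance matrix is within $Cc\delta$ of $\Sigma^\circ$, so all canonical correlations are at most $\delta$ for small $c$. The two models have the same law. Under one of them the error is at least $c\delta/2$ with probability at least $1/2$.

\emph{The term $\sqrt{q/(np)}$.} Let $\theta=c\sqrt{q/(np)}$. Let $v$ run over a $\theta/4$-separated subset of the ball of radius $\theta$ in $e_1^\perp$ that has at least $4^{q-1}$ points. Take $\Sigma=\ul A\Sigma^\circ\ul A^\T$, which is exactly segmented. The Kullback--Leibler divergence of the sample from that for $v=0$ is at most $Cn\|\Sigma-\Sigma^\circ\|_F^2\le Cnp\theta^2$. For small $c$, Fano's inequality gives an error of at least $\theta/8$ with probability at least $1/4$.

\emph{The term containing $r$.} Let $k=\lfloor r/(k_0+1)\rfloor$. We may assume that $k$ exceeds a large constant, since otherwise the previous term dominates. Put $\ell=\lceil2\log_2k\rceil$ and $\tau=c_2\sqrt{p/n}$. Under prior $a\in\{0,1\}$, draw independently $t_1,\dots,t_k$ from $\pi_a$ and $u_1,\dots,u_k$ uniformly from $\{\pm p^{-1/2}\}^p$. Set
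\[
B=\tau\sum_{i=1}^kt_i(u_iu_i^\T-I/p),\qquad\Sigma=\Sigma^\circ+\Phi\otimes B,\qquad\theta=\frac\tau p\sum_{i=1}^kt_i,\qquad v=-\theta e_2 .
\]
In terms of the columns $y_j$ of $Y_t$, the latent columns are $x_2=y_2+\theta y_1$ and $x_j=y_j$ for $j\ne2$. The only nonzero cross-covariance is
\[
\Cov(x_1,x_2)=B+\theta I=\tau\sum_it_iu_iu_i^\T .
\]
It has rank at most $k$, so we have an $r$-segmentation.

Since $k\le p$, the usual bound for the norm of a random sign matrix (Vershynin, 2018, Theorem 4.4.5) gives $\|\sum_iu_iu_i^\T\|_2\le C_1$ with probability at least $1-2e^{-p}$, for an absolute $C_1$. Whenever $\|B\|_2>(C_1+2)\tau$, redefine $\Sigma=\Sigma^\circ$ and $v=0$. This happens with probability at most $2e^{-p}$. For small $c_2$, all resulting models belong to the class described above.

Change the law of the $t_i$ from $\pi_0$ to $\pi_1$, one index at a time. At index $i$, condition on all the other pairs $(t_j,u_j)$. If $\|\sum_{j\ne i}u_ju_j^\T\|_2\le C_1$, no redefinition occurs for any $(t_i,u_i)$, and Lemma \ref{l:one} applies. So the two marginal laws of the data are within total variation distance $k(2^{1-\ell}+2e^{-p})$, which is small for large $k$.

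The means of $\theta$ under the two priors differ by at least $2k\tau/(p\ell)$. By Chebyshev's inequality, $\theta$ is within $k\tau/(2p\ell)$ of its mean except with probability $4\ell^2/k$, which is also small. An estimator with error below $k\tau/(2p\ell)$ would therefore tell the priors apart. Hence, under one of the models, the error is at least
\[
\frac{k\tau}{2p\ell}\ge\frac{c\,r}{\sqrt{np}\,\log(2r)}
\]
with probability at least $1/4$. $\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}\small
\item Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proc. Third Berkeley Symp.}, 5, 111--150.
\item Box, G. E. P. and Tiao, G. C. (1977). A canonical analysis of multiple time series. \emph{Biometrika}, 64, 355--365.
\item Cai, Y. and Li, P. (2021). Identification of matrix joint block diagonalization. \emph{Proc. AISTATS}. arXiv:2011.01111.
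\item Cai, Y. and Liu, C. (2017). An algebraic approach to nonorthogonal general joint block diagonalization. \emph{SIAM J. Matrix Anal. Appl.}, 38, 50--71.
\item Cand\`es, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory}, 57, 2342--2359.
\item Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. \emph{Ann. Statist.}, 40, 1935--1967.
\item Chang, J., Guo, B. and Yao, Q. (2018). Principal component analysis for second-order stationary vector time series. \emph{Ann. Statist.}, 46, 2094--2124.
\item Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2019). Robust estimators in high-dimensions without the computational intractability. \emph{SIAM J. Comput.}, 48, 742--864.
\item Gao, Z. (2020). Segmenting high-dimensional matrix-valued time series via sequential transformations. arXiv:2002.03382.
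\item Han, Y., Chen, R., Zhang, C.-H. and Yao, Q. (2024). Simultaneous decorrelation of matrix time series. \emph{J. Amer. Statist. Assoc.}, 119, 957--969.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 221--253.
\item Ma, T., Shi, J. and Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. \emph{Proc. FOCS}, 438--446.
\item Maehara, T. and Murota, K. (2011). Algorithm for error-controlled simultaneous block-diagonalization of matrices. \emph{SIAM J. Matrix Anal. Appl.}, 32, 605--620.
\item Oum, S. and Seymour, P. (2006). Approximating clique-width and branch-width. \emph{J. Combin. Theory Ser. B}, 96, 514--528.
\item Pesaran, M. H., Schuermann, T. and Weiner, S. M. (2004). Modeling regional interdependencies using a global error-correcting macroeconometric model. \emph{J. Bus. Econom. Statist.}, 22, 129--162.
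\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.}, 18, no. 82.
\item Schramm, T. and Steurer, D. (2017). Fast and robust tensor decomposition with applications to dictionary learning. \emph{Proc. COLT}. arXiv:1706.08672.
\item Tiao, G. C. and Tsay, R. S. (1989). Model specification in multivariate time series. \emph{J. Roy. Statist. Soc. B}, 51, 157--213.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 389--434.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. \emph{J. Econometrics}, 208, 231--248.
\end{list}

\end{document}
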